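# Distributionally Robust K-Means Is ∃ℝ-Complete in Six Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal $K$-means centroids are averages of data points, so the decision problem lies in NP and Lloyd's algorithm terminates. We show that this structure is lost in the Wasserstein-robust formulation of Malik, Kargin and Hassibi. For every fixed rational radius and every fixed dimension $d\ge 6$, deciding whether a given worst-case risk is achievable is complete for the existential theory of the reals. The optimal centroids of a rational dataset can be forced to generate any real algebraic number. We also determine how slowly block coordinate descent can converge without a non-degeneracy assumption. For $N$ points in $\mathbb R^6$ and a large fixed dual parameter, the worst-case distance to an isolated minimizer after $T$ iterations is of order $T^{-2^{-\Theta(N)}}$. The lower bounds all come from one construction, in which light points on cluster boundaries make the centroids satisfy prescribed polynomial equations exactly.

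**Index Terms.** Clustering, distributionally robust optimization, existential theory of the reals, $K$-means, convergence rates.

## I. Introduction

The $K$-means problem is posed over continuous variables, but it is combinatorial: a partition of the data determines the centroids. The problem is NP-hard in the plane [3], and Lloyd's algorithm [2] can take exponentially many steps [4]. Still, an optimum always has a short rational description, and the algorithm always stops.

Malik, Kargin and Hassibi [1] replace the empirical risk by its supremum over a Wasserstein-2 ball. Using the duality theorem of [5], they obtain a centroid condition and an alternating algorithm that closely resemble Lloyd's. They prove local linear convergence when the Hessian at the minimizer is positive definite, and remark that some sublinear rate holds otherwise. This raises two questions. Can the robust problem also be reduced to a finite search? Can the Hessian assumption be removed at a moderate cost in the rate? We know of no earlier lower bound for this problem beyond those inherited from $K$-means as the radius tends to zero.

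Algebraic obstructions are known for other clustering objectives. The geometric median [6] and fuzzy $K$-means [7] cannot be solved by radicals. Majumdar [8] obtains $\exists\mathbb R$-completeness for clustering questions whose input is a polynomial density. Universality theorems go back to Mnëv [9], and are known for the art gallery problem [10] and nonnegative matrix factorization [11]. In those problems, equations are enforced by feasibility constraints. Robust $K$-means places no constraints on the centroids, so its objective must be made *exactly* constant on a prescribed algebraic set. We do this with the dimension fixed, and with the dual variable optimized rather than prescribed.

### A. Contributions and Organization

We answer both questions in the negative.

1. Robust $K$-means is $\exists\mathbb R$-complete for every fixed $d\geq6$ and rational radius $r>0$ (Theorem IV.1). It therefore has no polynomial-size certificates unless $\mathrm{NP}=\exists\mathbb R$.
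2. Its optimal centroids can encode any compact set defined by rational polynomial inequalities (Theorem IV.2).
3. The worst-case local rate of the algorithm of [1] is $T^{-2^{-\Theta(N)}}$ (Theorem IV.3).

Several ingredients are borrowed. Arithmetic by incidences is due to von Staudt, and its formulation through orthogonality in $\mathbb R^3$ appears in [12]. Our sum-of-squares estimate is in the spirit of prestress stability for tensegrities [13]. Repeated squaring is a classical source of large Łojasiewicz exponents [14]. The upper bound on the rate combines [15] with the method of [16].

Section II states the problems, Section III gives the construction, and Section IV draws the consequences. Proofs are in the Appendix.

*Notation.* The columns of $\mathbf M\in\mathbb R^{d\times K}$ are the centroids $\mu_k$, and $\Delta_K$ is the probability simplex. Norms are Euclidean or Frobenius, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis of $\mathbb R^3$. Datasets may contain repeated points, which are counted in $N$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ are absolute. Those in $O_\gamma(\cdot)$ may depend on $\gamma$.

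## II. Problem Setup

### A. The Worst-Case Risk and Its Dual

Let $\widehat{\mathbb P}_N$ be the empirical distribution of $x_1,\dots,x_N\in\mathbb R^d$, and let $\mathsf W_2$ be the Wasserstein-2 distance. Define
$$\mathsf{WC}_r(\mathbf M)=\sup_{\mathsf W_2(\mathbb P,\widehat{\mathbb P}_N)\le r}\mathbb E_{\mathbb P}\Big[\min_k\|X-\mu_k\|^2\Big].$$
Thus $\mathsf{WC}_0$ is the ordinary $K$-means risk. For $\gamma>1$, put
$$J_\gamma(\mathbf M,\boldsymbol\Pi)=\frac1N\sum_{n}\Big(\sum_k\pi_{kn}\|x_n-\mu_k\|^2+\frac{\|x_n-\mathbf M\boldsymbol\pi_n\|^2}{\gamma-1}\Big),\qquad F_\gamma(\mathbf M)=\min_{\boldsymbol\Pi\in\Delta_K^N}J_\gamma(\mathbf M,\boldsymbol\Pi).$$

**Theorem II.1** (Duality [1, Theorem III.2 and Lemma III.3]). *For $r>0$,*
$$\mathsf{WC}_r(\mathbf M)=\inf_{\lambda>1}\ \lambda r^2+F_\lambda(\mathbf M).$$

Algorithm 1 of [1], which we call DRKM, fixes $\gamma$ and iterates
$$\boldsymbol\Pi^{(t)}\in\arg\min J_\gamma(\mathbf M^{(t)},\cdot),\qquad \mathbf M^{(t+1)}\in\arg\min J_\gamma(\cdot,\boldsymbol\Pi^{(t)}).$$

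We work with the normalized loss
$$\ell_\lambda(x;\mathbf M)=\min_{\boldsymbol\pi\in\Delta_K}\Big(1-\frac1\lambda\Big)\sum_k\pi_k\|x-\mu_k\|^2+\frac1\lambda\|x-\mathbf M\boldsymbol\pi\|^2,\tag{1}$$
so that $F_\lambda$ is $\lambda/(\lambda-1)$ times the average of $\ell_\lambda$. A centroid is *active* at $x$ if it has positive weight in some minimizer of (1).

**Lemma II.2** (Properties of the Loss). *Let $D=\min_k\|x-\mu_k\|$.*

*(i) We have $(1-1/\lambda)D^2\le\ell_\lambda(x;\mathbf M)\le D^2$.*

*(ii) Every active centroid is within distance $\frac{\lambda+1}{\lambda-1}D$ of $x$.*

*(iii) Suppose the active centroids are among $\mu\ne\mu'$. Put $A=\|x-\mu\|^2$, $A'=\|x-\mu'\|^2$ and $L=\|\mu-\mu'\|^2$. Then*
$$\ell_\lambda(x;\mathbf M)\ge\frac{A+A'}2-\frac L{4\lambda}-\frac{\lambda(A-A')^2}{4L},$$
*with equality if $\lambda|A-A'|\le L$.*

Proof: Appendix A.

### B. The Decision Problems

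**Problem II.3** (Robust $K$-Means). Fix $d$ and a rational $r>0$. Given a dataset in $\mathbb Q^d$, an integer $K\le N$ and $\tau\in\mathbb Q$, decide whether $\mathsf{WC}_r(\mathbf M)\le\tau$ for some $\mathbf M$. The *fixed-$\gamma$ version* asks the same question about $F_\gamma$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of integer polynomial equations and inequalities. It contains NP and is contained in PSPACE [17].

**Theorem II.4** ([10, Theorem 7]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all unknowns in $[1/2,2]$.*

## III. Encoding Equations in DR-Clusters

We translate equations into angle constraints, lay these out as a graph in $\mathbb R^3$, and place data along the graph in $\mathbb R^3\times\mathbb R^3$. The first three coordinates of a centroid identify a vertex, and the last three store a short vector.

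### A. Sphere Systems

**Definition III.1** (Sphere System). A sphere system has unknown unit vectors $\omega_i\in\mathbb R^3$ and an ordered list of $m$ constraints $\langle\omega_i,\omega_{i'}\rangle=c_j$, where $i\ne i'$ and $c_j\in\{0,4/5\}$. Every vector occurs in some constraint. Some vectors may be *pinned* to one of $\mathbf e_1,\mathbf e_2,\mathbf e_3,\frac15(3,0,4),\frac15(3,-4,0)$.

Let $[f_i,l_i]$ be the interval from the first to the last constraint involving $\omega_i$. The *width* $b$ is the largest number of these intervals with a common point.

**Lemma III.2** (Arithmetic on the Sphere). *Consider a system of equations of the forms $x=1$, $x+y=z$ and $xy=z$, all of whose real solutions have coordinates in $[-2,2]$. One can construct in polynomial time a sphere system with a vector $A_x$ for each unknown $x$, with the following property. The tuples $(A_x)$ that extend to solutions are exactly the normalized vectors $(3x,0,4)$ arising from real solutions of the equations.*

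Proof: Appendix B.

### B. The Graph

Give each $\omega_i$ a row $h_i\in\{4,8,\dots,4b\}$, so that intersecting intervals receive different rows. Greedy coloring achieves this. We build a graph $G$ with vertex positions $p_v\in\mathbb Z^3$, containing a tree $\mathcal T_i$ for each vector.

1. Start $\mathcal T_i$ with the straight path from its root $(4f_i,h_i,0)$ to $(4l_i,h_i,0)$, in steps of length 2.
2. If constraint $j$ concerns $(i,i')$, add to $\mathcal T_i$ the path from $(4j,h_i,0)$ to $(4j,h_i,2)$ and on to $(4j,h_{i'},2)$, in steps of length 2.
3. Attach to every vertex $p$ built so far a *pendant* neighbor $p+(1,1,1)$, in the same tree.
4. For constraint $j$, add the triangle on $(4j,h_{i'},2)\in\mathcal T_i$, $(4j,h_{i'},0)\in\mathcal T_{i'}$ and a new *apex* $(4j-1,h_{i'}-1,1)$.

The trees are disjoint. An apex differs from every pendant of height 1 in its second coordinate modulo 4. The graph has $K_0=O(bm)$ vertices and degrees at most 5. Its edges are partitioned into *cells* $\Gamma$, namely the tree edges and the triangles. We write $|\Gamma|\in\{2,3\}$ for the number of vertices of a cell, and $p_{uv}=p_v-p_u$.

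All vertices lie in the lattice $2\mathbb Z^3\cup(2\mathbb Z^3+(1,1,1))$, whose minimum distance is $\sqrt3$. Every edge has $\|p_{uv}\|^2\in\{3,4\}$. The midpoint of an edge is within distance 1 of its endpoints and at distance at least $\sqrt2$ from all other lattice points.

**Lemma III.3** (Stiffness). *For vectors $s_v\in\mathbb R^3$, let*
$$Q_\Gamma(s)=|\Gamma|\sum_{v\in\Gamma}\|s_v\|^2-\sum_{uv\subset\Gamma}\frac{\langle p_{uv},s_v-s_u\rangle^2}{\|p_{uv}\|^2}.$$
*Then $\sum_\Gamma Q_\Gamma(s)\ge c\sum_{v\in G}\|s_v\|^2$.*

Proof: Appendix C.

We also allow $K_1\geq0$ isolated *ballast* vertices at $(0,0,-4j)$, $1\le j\le K_1$. They will control the dual variable. Set $K=K_0+K_1$, index the centroids by vertices, and write
$$\mu_v=(p_v+s_v,\ y_v)\in\mathbb R^3\times\mathbb R^3.$$

Fix a sufficiently large absolute integer $\sigma$, put $\delta=1/(100\sigma)$, and take $\gamma_0$ sufficiently large in terms of $\sigma$. Let $\gamma\ge\gamma_0$ be rational, and put $\epsilon=\gamma^{-2}$.

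Choose signs $\chi_v=\pm1$ that alternate along each tree and equal $1$ at its root. We assign targets $\rho_v^\star$ for $\|y_v\|^2$ and $\theta_{uv}^\star$ for $\|y_u-y_v\|^2$. On the trees, $\rho_v^\star=\epsilon^2$ and $\theta_{uv}^\star=4\epsilon^2$. On the triangle $uvv'$ of constraint $j$, with apex $v'$ and $c'=\chi_u\chi_vc_j$, set
$$\rho_{v'}^\star=(2+2c')\epsilon^2,\qquad\theta_{uv}^\star=(2-2c')\epsilon^2,\qquad\theta_{uv'}^\star=\theta_{vv'}^\star=(5+4c')\epsilon^2.$$
In each single cell, these targets are attained by vectors with sum zero.

Call the root $v$ of a pinned vector pinned, and let $\bar\omega_v$ be the prescribed value. Ballast vertices are pinned with $\bar\omega_v=0$. Define
$$z_\Gamma=\sum_{v\in\Gamma}y_v,\qquad\zeta_{uv}=\|y_u-y_v\|^2-\theta_{uv}^\star,$$
$$\mathcal E(\mathbf M)=\sum_v\|s_v\|^2+\sum_\Gamma\|z_\Gamma\|^2+\sum_{uv}\zeta_{uv}^2+\sum_{v\text{ pinned}}\|y_v-\epsilon\bar\omega_v\|^2.$$

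For unit vectors $\omega=(\omega_i)$, define $\mathbf M(\omega)$ by $s=0$, $y_v=\epsilon\chi_v\omega_i$ on $\mathcal T_i$, $y_{v'}=-y_u-y_v$ at each apex, and $y_v=0$ on the ballast. When $\mathcal E=0$, each tree carries one vector of length $\epsilon$ with alternating signs, and each triangle enforces its constraint. Hence
$$\mathcal E(\mathbf M)=0\iff\mathbf M=\mathbf M(\omega)\text{ for a solution }\omega\text{ of the sphere system}.\tag{2}$$

### C. The Dataset

Each vertex receives a heavy *anchor*, and each edge receives six light *probes* near the boundary between its two clusters. By Lemma II.2(iii), the loss has negative curvature proportional to $\gamma$ near that boundary. Probes with weight proportional to $1/\gamma$ can therefore cancel the curvature of the anchors in chosen directions, while being too light to draw a centroid away.

For an edge $uv$ and $\xi=(s_u,s_v,\rho_u,\rho_v,\theta)\in\mathbb R^9$ with $\|\xi\|\le1/10$, put
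$$L=\|p_{uv}+s_v-s_u\|^2+\theta,\qquad D_u=\|s_u-\tfrac12p_{uv}\|^2+\rho_u,\qquad D_v=\|s_v+\tfrac12p_{uv}\|^2+\rho_v,$$
$$g^\lambda_{uv}(\xi)=\frac3{\gamma\sigma^2}\left[\sigma^2+\frac{D_u+D_v}2-\frac L{4\lambda}-\frac\lambda L\Big(\frac{(D_u-D_v)^2}4+\frac{\sigma^2\theta}3\Big)\right].\tag{3}$$
Let $\xi_{uv}^\star=(0,0,\rho_u^\star,\rho_v^\star,\theta_{uv}^\star)$. With all derivatives evaluated at $\xi_{uv}^\star$, define the rational quantities
$$w_{uv}=-\frac1{\partial_\theta g_{uv}^\gamma},\qquad\kappa_v=\sum_{\Gamma\ni v}|\Gamma|-\sum_{u\sim v}w_{uv}\,\partial_{\rho_v}g_{uv}^\gamma,\qquad o_v=\frac1{2\kappa_v}\sum_{u\sim v}w_{uv}\nabla_{s_v}g_{uv}^\gamma.\tag{4}$$
To estimate them, write
$$g_{uv}^\gamma=\frac3\gamma-\frac\theta L+\frac{\tilde g_{uv}}{\sigma^2}.\tag{5}$$
Since $L>2$, the function $\tilde g_{uv}$ and its first two derivatives are $O(1)$. Also $\nabla\tilde g_{uv}(0)=O(1/\gamma)$, because $D_u=D_v$ at $\xi=0$. It follows that
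$$w_{uv}=\|p_{uv}\|^2+O(1/\gamma),\qquad\kappa_v=\sum_{\Gamma\ni v}|\Gamma|+O(1/\gamma),\qquad o_v=O(1/\gamma).\tag{6}$$

The weighted dataset is as follows, with $i=1,2,3$ and a rational $\alpha\in[1,5]$.

| Object | Points | Weight of each point |
|---|---|---|
| Unpinned $v\in G$ | anchor $a_v=(p_v+o_v,0)$ | $\kappa_v$ |
| Pinned $v\in G$ | anchor $a_v=\dfrac{\kappa_v(p_v+o_v,0)+(p_v,\epsilon\bar\omega_v)}{\kappa_v+1}$ | $\kappa_v+1$ |
| Edge $uv$ | probes $(\frac12(p_u+p_v),\pm\sigma\mathbf e_i)$ | $w_{uv}/(2\gamma\sigma^2)$ |
| Ballast $v$ | anchor $a_v=(p_v,0)$ | $\alpha$ |
| Ballast $v$ | probes $(p_v,\pm\sigma\mathbf e_i)$ | $1/(6\gamma\sigma^2)$ |

Clearing denominators turns the weights into multiplicities. Let $W$ be the total weight and $\Psi_\lambda(\mathbf M)$ the weighted sum of the losses $\ell_\lambda$, so that
$$WF_\lambda=\tfrac\lambda{\lambda-1}\Psi_\lambda.$$
Let $\mathcal B$ be the set of $\mathbf M$ that satisfy $\|\mu_v-a_v\|\le\delta$ for all $v$, after relabeling. On $\mathcal B$ we always use that labeling.

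**Lemma III.4** (Localization). *If $\lambda\ge\gamma/4$ and $\mathbf M\notin\mathcal B$, then $\Psi_\lambda(\mathbf M')<\Psi_\lambda(\mathbf M)$ for some $\mathbf M'\in\mathcal B$.*

Proof: Appendix D.

**Lemma III.5** (Sum-of-Squares Estimate). *There is a rational $\Psi^\star$, computable in polynomial time, such that*
$$\Psi_\gamma(\mathbf M)\ge\Psi^\star+c\,\mathcal E(\mathbf M)\qquad\text{for all }\mathbf M\in\mathcal B.$$
*If $\|s_v\|,\|y_v\|\le3\epsilon$ for all $v$, then $\mathbf M\in\mathcal B$ and $\Psi_\gamma(\mathbf M)\le\Psi^\star+C\mathcal E(\mathbf M)$.*

Proof: Appendix E.

**Theorem III.6** (Exact Encoding). *Fix a rational $\gamma\ge\gamma_0$. For any sphere system, the following datasets and rational numbers can be computed in polynomial time.*

*(a) A dataset in $\mathbb Q^6$ with $K=O(bm)$ and $N=O_\gamma(K)$, and a threshold $\tau$ with $F_\gamma(\mathbf M)\ge\tau$ for all $\mathbf M$.*

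*(b) A dataset in $\mathbb Q^6$ with $K=O_\gamma(bm)$ and $N=O_\gamma(K^2)$, a radius $r>0$ with $r^2\le2\gamma^{-2}\min\mathsf{WC}_0$, and a threshold $\tau$ with $\mathsf{WC}_r(\mathbf M)\ge\tau$ for all $\mathbf M$.*

*In both cases, equality holds if and only if $\mathbf M=\mathbf M(\omega)$, up to relabeling, for a solution $\omega$ of the sphere system.*

Proof: Appendix F.

## IV. Complexity and Convergence of DR-K-Means

### A. Complexity and Universality

**Theorem IV.1** (Completeness). *Problem II.3 is $\exists\mathbb R$-complete for every $d\ge6$ and rational $r>0$. So is its fixed-$\gamma$ version, for every $d\geq6$ and rational $\gamma\ge\gamma_0$.*

Proof: Appendix G.

By the bound on $r$ in Theorem III.6(b), hardness persists when $r^2$ is at most an arbitrarily small fixed fraction of the optimal $K$-means risk. At $r=0$, the problem is in NP.

**Theorem IV.2** (Universality). *Let $V=\{x\in[-1,1]^n:f_1(x)\ge0,\dots,f_l(x)\ge0\}$ be non-empty, where the $f_j$ are rational polynomials, and let $r>0$ be rational. There are a dataset in $\mathbb Q^6$, with $n$ marked points, and an integer $K$ such that*
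$$V=\left\{\Big(\frac{4\mu_{(i),4}}{3\mu_{(i),6}}\Big)_{i=1}^n:\ \mathbf M\text{ minimizes }\mathsf{WC}_r\right\}.$$
*Here $\mu_{(i),j}$ is the $j$th coordinate of the centroid nearest to the $i$th marked point.*

Proof: Appendix H.

In particular, $V$ can be any single algebraic number in $[-1,1]$. The coordinates of every optimum then generate a field containing that number. Optimal centroids therefore cannot in general be expressed by radicals.

### B. Convergence Rate

For a local minimizer $\mathbf M^\star$ of $F_\gamma$, define the worst-case local error of DRKM by
$$\operatorname{err}_\varrho(T)=\sup\big\{\|\mathbf M^{(T)}-\mathbf M^\star\|:\ \|\mathbf M^{(0)}-\mathbf M^\star\|\le\varrho\big\}.$$
We break ties so that every $\boldsymbol\pi_n^{(t)}$ has at most $d+2$ nonzero entries. This is possible by Carathéodory's theorem, applied to the points $(\mu_k,\|x_n-\mu_k\|^2)$.

**Theorem IV.3** (Worst-Case Local Rate).

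*(a) Fix a rational $\gamma\ge\gamma_0$. For every $n\ge1$, there is a dataset in $\mathbb Q^6$ with $K,N=O_\gamma(n)$ and an isolated global minimizer $\mathbf M^\star$ of $F_\gamma$ such that, for every $\varrho>0$,*
$$\operatorname{err}_\varrho(T)\ge c\,T^{-1/(2^{n+1}-2)}\qquad(T\ge1).$$
*At $\mathbf M^\star$, the optimal assignment is unique, all clusters are non-empty, the active centroids of each point are affinely independent, and strict complementarity holds.*

*(b) For any dataset in $\mathbb R^d$ and any $\gamma>1$, let $\mathbf M^\star$ be a strict local minimizer at which every optimal assignment has non-empty clusters. Then, for small $\varrho$,*
$$\operatorname{err}_\varrho(T)\le C\,T^{-1/q}\qquad(T\geq1),\qquad q=15^{\,dK+(d+3)N}.$$

*Here $c$ and $C$ may depend on everything except $T$.*

Proof: Appendix I.

The example in (a) meets every hypothesis of [1, Theorem IV.2] except positive definiteness of the Hessian, and by (b) all nearby trajectories converge to $\mathbf M^\star$. Together, the two parts show that the best exponent valid for all such minimizers in $\mathbb R^6$ is $2^{-\Theta(N)}$.

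## V. Conclusion

An arbitrarily small fixed relative amount of Wasserstein robustness makes $K$-means as hard as solving real polynomial systems, already in six dimensions. The same construction makes the convergence exponent of the alternating algorithm exponentially small, and this is the worst that can happen. Our results concern exact optimization on non-generic data, and do not rule out good approximations. We leave open the dimensions $2\le d\le5$ and the fixed-$\gamma$ problem for $\gamma<\gamma_0$, a range that includes the values used in the real-data experiments of [1].

## Appendix A: Proof of Lemma II.2

For (i), the sum in (1) is at least $D^2$, and assigning $x$ to a nearest centroid gives the value $D^2$.

For (ii), let $\boldsymbol\pi$ be optimal. Jensen's inequality gives $\|x-\mathbf M\boldsymbol\pi\|^2\le\ell_\lambda\le D^2$. Hence
$$x^\star=x+\frac{x-\mathbf M\boldsymbol\pi}{\lambda-1}$$
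is within $D/(\lambda-1)$ of $x$. The derivative of the objective in $\pi_k$ equals $(1-1/\lambda)\|x^\star-\mu_k\|^2$ plus a term independent of $k$. So $\boldsymbol\pi$ is supported on the centroids nearest to $x^\star$. Each centroid nearest to $x^\star$ is within $D+2D/(\lambda-1)$ of $x$.

For (iii), the objective at weights $(\frac12-t,\frac12+t)$ is
$$\tfrac12(A+A')+t(A'-A)-\lambda^{-1}(\tfrac14-t^2)L.$$
Its minimum over $t\in\mathbb R$ is the stated expression. It is attained at $t=\lambda(A-A')/(2L)$, which is feasible when $\lambda|A-A'|\le L$. ∎

## Appendix B: Proof of Lemma III.2

Put $A(x)=(3x,0,4)$, $B(x)=(0,4x,4)$ and $C(x)=(3,-4x,0)$, so that
$$A(x)-B(xy)=x\,C(y).\tag{7}$$
Each use of $\mathbf e_i$, $A(1)$ or $C(1)$ in a constraint refers to a fresh pinned unit vector in that direction. Write $[U,U',U'']$ for the introduction of a fresh unit vector orthogonal to all three arguments. Such a vector exists if and only if they are linearly dependent.

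For each unknown $x$, introduce $A_x\perp\mathbf e_2$, $B_x\perp\mathbf e_1$ and $C_x\perp\mathbf e_3$, and impose
$$[A_x,B_x,C(1)],\qquad[A(1),B_x,C_x].$$
Also introduce a *cap vector* having inner product $4/5$ with both $A_x$ and $\mathbf e_3$. It exists if and only if the angle between $A_x$ and $\mathbf e_3$ is at most $2\arccos(4/5)$. Equivalently, $A_x$ is a positive multiple of $A(x)$ for a real $x$ with $|x|\le32/7$.

By (7), the plane spanned by $A(x)$ and $C(y)$ meets $\mathbf e_1^\perp$ exactly in the line through $B(xy)$. Likewise, the plane spanned by $A(1)$ and $B(x)$ meets $\mathbf e_3^\perp$ exactly in the line through $C(x)$. The two brackets thus say that $B_x\parallel B(x)$ and $C_x\parallel C(x)$.

The equations are encoded as follows.

- For $x=1$, pin $A_x$.
- For $xy=z$, impose $[A_x,B_z,C_y]$.
- For $x+y=z$, introduce $P$ with $[P,A_x,\mathbf e_2]$ and $[P,B_y,\mathbf e_1]$. These say that $P\parallel(3x,4y,4)=A(x+y)-yC(1)$. Then impose $[P,A_z,C(1)]$.

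In each case, the new constraints can be met exactly when the equation holds. ∎

## Appendix C: Proof of Lemma III.3

For any vectors indexed by a cell,
$$|\Gamma|\sum_{v\in\Gamma}\|s_v\|^2-\sum_{uv\subset\Gamma}\|s_u-s_v\|^2=\Big\|\sum_{v\in\Gamma}s_v\Big\|^2.\tag{8}$$
Hence $Q_\Gamma\ge0$. Equality requires $\sum s_v=0$ and $s_v-s_u=t_{uv}p_{uv}$ on each edge. Summing around a non-degenerate triangle shows that its three $t_{uv}$ are equal. So the kernel of $Q_\Gamma$ consists of the dilations $s_v=t(p_v-\bar p_\Gamma)$, where $\bar p_\Gamma$ is the barycenter.

Consider a pendant cell $\Gamma$ and a non-pendant cell $\Gamma'$ sharing a vertex $v$. The vector $p_v-\bar p_\Gamma$ is parallel to $(1,1,1)$, whereas $p_v-\bar p_{\Gamma'}$ is parallel to a coordinate axis or to $(1,1,\pm3)$. Two dilations that agree at $v$ must therefore both vanish. Thus $Q_\Gamma+Q_{\Gamma'}$ is positive definite on the vertices of $\Gamma\cup\Gamma'$.

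There are finitely many such pairs up to translation. Every cell belongs to at least one pair and to $O(1)$ pairs. Summing over the pairs proves the claim. ∎

## Appendix D: Proof of Lemma III.4

Call $v$ *missed* if no centroid is within $\delta$ of $a_v$. The $K$ anchors are more than 1 apart and $\mathbf M\notin\mathcal B$, so the number $k$ of missed vertices is positive. For every other vertex, keep one centroid nearest to its anchor. Move the remaining $k$ *spare* centroids onto the missed anchors. This gives $\mathbf M'\in\mathcal B$.

By Lemma II.2(i), the loss of each missed anchor drops from at least $\delta^2/2$ to zero. Anchor weights are at least 1, so the gain is at least $k\delta^2/2$. The loss of any other point can rise only if a spare centroid was active there.

*Anchors.* A spare centroid active at a non-missed anchor is within $2\delta$ of it, so at most $k$ such anchors are affected. Each retains a nearest centroid. By Lemma II.2(i), its loss rises by at most $\delta^2/\lambda$. The total weighted increase is $O(k/\gamma)$.

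*Probes.* After the move, each probe has loss $O(\sigma^2)$ and hence weighted loss $O(1/\gamma)$. Only $O(k)$ probes belong to a missed vertex or to an edge incident to one. Every other probe had a centroid within $2\sigma$, so its active centroids were within $4\sigma$. A ball of radius $4\sigma$ contains $O(\sigma^3)$ probes. The total weighted increase is therefore $O(k\sigma^3/\gamma)$.

For large $\gamma_0$, the two increases sum to less than $k\delta^2/2$. ∎

## Appendix E: Proof of Lemma III.5

*Step 1: Active centroids.* Let $\mathbf M\in\mathcal B$ and $\lambda\ge\gamma/4$. By (6), $\|(s_v,y_v)\|\le2\delta$. The squared distance from a probe to a centroid of its own edge or ballast vertex is at most $\sigma^2+1.1$. Its squared distance to any other centroid is at least $\sigma^2+1.8$. By Lemma II.2(ii), for large $\gamma_0$ only the former can be active. Similarly, only $\mu_v$ is active at $a_v$.

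Put $\xi_{uv}=(s_u,s_v,\|y_u\|^2,\|y_v\|^2,\|y_u-y_v\|^2)$. A probe $x$ of the edge $uv$ satisfies
$$\|x-\mu_u\|^2=D_u+\sigma^2\mp2\sigma\langle y_u,\mathbf e_i\rangle.$$
Summing Lemma II.2(iii) over the six probes bounds their weighted loss below by $w_{uv}g_{uv}^\lambda(\xi_{uv})$. Therefore
$$\Psi_\lambda(\mathbf M)\ge\Phi_\lambda(\mathbf M)+K_1/\gamma,\tag{9}$$
where, writing $w(a_v)$ for the weight of an anchor,
$$\Phi_\lambda=\sum_{v}w(a_v)\|\mu_v-a_v\|^2+\sum_{uv}w_{uv}g_{uv}^\lambda(\xi_{uv})+\frac1{\gamma\sigma^2}\sum_{v\text{ ballast}}\|\mu_v-a_v\|^2.$$

Suppose that $\|s_v\|,\|y_v\|\le3\epsilon$ for all $v$. Then $\mathbf M\in\mathcal B$ by (6). Every edge probe satisfies $\gamma|A-A'|=O(\sigma/\gamma)<L$, so (9) is an equality for $\lambda=\gamma$. It remains to estimate $\Phi_\gamma$ on $\mathcal B$.

*Step 2: Norm residuals.* For $v\in G$, put $\eta_v=\|y_v\|^2-\rho_v^\star$. For $v\in\Gamma$,
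$$\big\||\Gamma|y_v-z_\Gamma\big\|^2=|\Gamma|\sum_{u\in\Gamma}\|y_u-y_v\|^2-\sum_{uu'\subset\Gamma}\|y_u-y_{u'}\|^2.$$
Subtract the same identity for a zero-sum configuration attaining the targets. This gives $|\eta_v|=O(\|z_\Gamma\|+\sum_{uu'\subset\Gamma}|\zeta_{uu'}|)$. Since the degrees are bounded,
$$\sum_{uv}\|\xi_{uv}-\xi_{uv}^\star\|^2=O(\mathcal E).\tag{10}$$

*Step 3: Constant and linear terms.* For $v\in G$, the anchor contributes
$$\kappa_v\big(\|s_v\|^2-2\langle o_v,s_v\rangle+\eta_v\big)+\kappa_v\big(\|o_v\|^2+\rho_v^\star\big).$$
If $v$ is pinned, it also contributes
$$\|s_v\|^2+\|y_v-\epsilon\bar\omega_v\|^2-\tfrac{\kappa_v}{\kappa_v+1}(\|o_v\|^2+\epsilon^2).$$
Let $\Phi^\star$ be the sum of the constant terms in these expressions and of the numbers $w_{uv}g_{uv}^\gamma(\xi_{uv}^\star)$. It is rational and $O(K_0)$.

Expand each $g_{uv}^\gamma$ about $\xi_{uv}^\star$. By (4), the terms linear in $s$ cancel exactly. The terms linear in $\eta$ and $\zeta$ add up to
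$$\sum_\Gamma\Big(|\Gamma|\sum_{v\in\Gamma}\eta_v-\sum_{uv\subset\Gamma}\zeta_{uv}\Big)=\sum_\Gamma\|z_\Gamma\|^2,$$
by (8) applied to $y$ and to the targets.

*Step 4: Quadratic terms.* Both $\xi_{uv}$ and $\xi_{uv}^\star$ have norm $O(1/\sigma)$. By (5) and (6), on the segment between them the Hessian of $w_{uv}g_{uv}^\gamma$ is within $O(1/\sigma)$ of the Hessian of $-\|p_{uv}\|^2\theta/L$ at zero. The Taylor remainder is thus
$$\frac{\zeta_{uv}^2+2\zeta_{uv}\langle p_{uv},s_v-s_u\rangle}{\|p_{uv}\|^2}+O(1/\sigma)\|\xi_{uv}-\xi_{uv}^\star\|^2.$$
Completing the square and using (6) and (10), we obtain
$$\Phi_\gamma-\Phi^\star=\sum_\Gamma\big(Q_\Gamma(s)+\|z_\Gamma\|^2\big)+\sum_{uv}\frac{(\zeta_{uv}+\langle p_{uv},s_v-s_u\rangle)^2}{\|p_{uv}\|^2}+\mathcal P+O(\mathcal E/\sigma).$$
Here $\mathcal P$ is the sum of $\|s_v\|^2+\|y_v-\epsilon\bar\omega_v\|^2$ over the pinned vertices, including the ballast, with coefficients in $[1,6]$.

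We also have
$$\zeta_{uv}^2\le2(\zeta_{uv}+\langle p_{uv},s_v-s_u\rangle)^2+O(\|s_u\|^2+\|s_v\|^2).$$
Together with Lemma III.3, this shows that the explicit terms lie between two absolute positive multiples of $\mathcal E$. Choosing $\sigma$ large absorbs the error, and so
$$c\,\mathcal E\le\Phi_\gamma-\Phi^\star\le C\mathcal E\qquad\text{on }\mathcal B.\tag{11}$$
Take $\Psi^\star=\Phi^\star+K_1/\gamma$. ∎

## Appendix F: Proof of Theorem III.6

For (a), take $K_1=0$ and $\tau=\gamma\Psi^\star/((\gamma-1)W)$, and apply Lemmas III.4 and III.5 with (2). For fixed $\gamma$, the quantities (4) range over a finite set, since they depend only on the incident edge directions, cells and targets. The weights therefore have a bounded common denominator, and $N=O_\gamma(K)$.

For (b), take $K_1=\lceil\gamma\rceil^5K_0$ and put $\beta=K_1/\gamma\ge\gamma^4K_0$. We choose the radius so that the dual variable must equal $\gamma$ whenever the threshold is attained.

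*Step 1: The radius.* On $I=[\gamma/4,4\gamma]$, define
$$\phi(\lambda)=\Phi^\star+\sum_{uv}w_{uv}(g_{uv}^\lambda-g_{uv}^\gamma)(\xi_{uv}^\star),\qquad H(\lambda)=\frac\lambda{\lambda-1}\big(\beta+\phi(\lambda)\big),\qquad R=-H'(\gamma).$$
By (3), $g_{uv}^\lambda(\xi)$ and its first two derivatives in $(\lambda,\xi)$ are $O(1)$ for $\lambda\in I$. Hence $\phi,\phi',\phi''=O(K_0)$. For large $\gamma_0$,
$$H''(\lambda)=\frac{2\beta}{(\lambda-1)^3}+O(K_0)\ge\frac{\gamma K_0}{64},\qquad R=\frac\beta{(\gamma-1)^2}+O(K_0)\in\Big[\frac\beta{\gamma^2},\frac{2\beta}{\gamma^2}\Big].\tag{12}$$

The rational number $R$ does not depend on $\alpha$, while $W=W_0+\alpha K_1$ with $0<W_0\le K_1/10$. As $\alpha$ runs over $[1,5]$, the total weight changes by a factor greater than 4. We can thus choose a rational $\alpha$ such that $R/W=r^2$, with $r$ an integer power of 2.

For fixed $\gamma$, the numbers $R$ and $W_0$ have bounded denominators, and $r$ lies in a finite set. So $\alpha$ has denominator $O_\gamma(K_1)$, and $N=O_\gamma(K^2)$.

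By Theorem II.1,
$$W\,\mathsf{WC}_r(\mathbf M)=\inf_{\lambda>1}S(\lambda,\mathbf M),\qquad S(\lambda,\mathbf M)=\lambda R+\tfrac\lambda{\lambda-1}\Psi_\lambda(\mathbf M).$$
Set $\tau=S^\star/W$, where
$$S^\star=\gamma R+H(\gamma)=\frac{\beta\gamma^2}{(\gamma-1)^2}+O(\gamma K_0)\le\beta(1+3/\gamma).$$

*Step 2: Dual variables outside $I$.* For $\lambda\ge\gamma/4$ and $\mathbf M\in\mathcal B$, the ballast probes alone give $\Psi_\lambda\ge\beta$. By Lemma III.4, this holds for all $\mathbf M$. Lemma II.2(i) then gives $\mathsf{WC}_0\ge\beta/W$, which with (12) proves the bound on $r$.

If $\lambda\ge4\gamma$, then $S\ge4\gamma R+\beta\ge\beta(1+4/\gamma)$. If $\lambda\le\gamma/4$, then $S\ge WF_{\gamma/4}\ge\beta(1+4/\gamma)$, because $F_\lambda$ is nonincreasing in $\lambda$. In both cases $S\ge S^\star+\beta/\gamma$.

*Step 3: Dual variables in $I$.* Let $\mathbf M\in\mathcal B$. The bound on the mixed derivatives, together with (10), (11) and the Cauchy–Schwarz inequality, gives
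$$\Phi_\lambda\ge\phi(\lambda)+c\,\mathcal E-O\big(|\lambda-\gamma|\sqrt{K_0\mathcal E}\big)\ge\phi(\lambda)+\tfrac c2\mathcal E-O(K_0)(\lambda-\gamma)^2.$$
The function $\lambda R+H(\lambda)$ is stationary at $\gamma$. By (9) and (12), for large $\gamma_0$,
$$S(\lambda,\mathbf M)\ge S^\star+\tfrac c2\mathcal E(\mathbf M)+K_0(\lambda-\gamma)^2.$$
For $\mathbf M\notin\mathcal B$, Lemma III.4 now gives $S(\lambda,\mathbf M)>S^\star$.

Thus $\mathsf{WC}_r\ge\tau$. If equality holds at $\mathbf M$, then by Step 2 and continuity the infimum is attained in $I$. This forces $\mathbf M\in\mathcal B$ and $\mathcal E(\mathbf M)=0$. Conversely, if $\mathcal E(\mathbf M)=0$, then $S(\gamma,\mathbf M)=S^\star$ by Lemma III.5. Now apply (2). ∎

## Appendix G: Proof of Theorem IV.1

*Membership.* The condition $J_\gamma(\mathbf M,\boldsymbol\Pi)\le\tau$ is polynomial, which settles the fixed-$\gamma$ version. Write $J_\lambda=U+U'/(\lambda-1)$, where $U$ and $U'\geq0$ are polynomials in $(\mathbf M,\boldsymbol\Pi)$. Minimizing over $\lambda$ in Theorem II.1 gives
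$$\mathsf{WC}_r(\mathbf M)=r^2+\min_{\boldsymbol\Pi}\big(U+2r\sqrt{U'}\big).$$
One extra variable for the square root gives an existential formula of polynomial size.

*Hardness.* Take a system as in Theorem II.4, and add unknowns forced to equal $1$, $2$ and $1/2$. For each original unknown $x$, add fresh unknowns satisfying
$$y^2=u,\qquad y'^2=u',\qquad\tfrac12+u=x,\qquad x+u'=2.$$
The new system has a real solution exactly when the original has one in $[1/2,2]$. All its real solutions have coordinates in $[-2,2]$. Lemma III.2 and Theorem III.6 give the reductions for $d=6$.

Scaling the data and the radius by a rational factor scales the risk by its square, so any prescribed $r$ can be reached. For $d>6$, pad the data with zeros. Projecting the centroids onto $\mathbb R^6$ does not increase any $J_\lambda$, so the answer is unchanged. ∎

## Appendix H: Proof of Theorem IV.2

Scale each $f_j$ so that the absolute values of its coefficients sum to at most 1. Impose $x_i^2+y_i^2=1$ and $f_j(x)=u_j^2$, with fresh unknowns $y_i,u_j$. Introduce an unknown for each coefficient, partial product and partial sum.

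A rational number in $[0,1]$ is definable by repeated additions and the equation $x=1$. Zero and negatives are definable by addition. We obtain a system as in Lemma III.2 whose real solutions have coordinates in $[-1,1]$ and project onto $V$.

Apply Theorem III.6(b), and mark the anchors at the roots of the vectors $A_{x_i}$. Since $V\ne\emptyset$, the minimizers are exactly the matrices $\mathbf M(\omega)$ for solutions $\omega$. The last three coordinates of the centroid nearest to the $i$th marked point form a positive multiple of $(3x_i,0,4)$. Rescaling to the prescribed radius preserves their ratios. ∎

## Appendix I: Proof of Theorem IV.3

In this appendix, constants may depend on the instance. Write $F=F_\gamma$, $J=J_\gamma$ and $F^\star=F(\mathbf M^\star)$, and put
$$E_t=F(\mathbf M^{(t)})-F^\star,\qquad d_t=\|\mathbf M^{(t+1)}-\mathbf M^{(t)}\|.$$
We prove (b) first.

*Step 1: Descent.* Limits of optimal assignments are optimal. So there is a closed ball $U$ about $\mathbf M^\star$ on which all optimal assignments have cluster masses bounded below, and on which $F^\star<F\le F^\star+1$ away from $\mathbf M^\star$. For these assignments, $J(\cdot,\boldsymbol\Pi)$ is a uniformly strongly convex quadratic with bounded Hessian. Whenever $\mathbf M^{(t)}\in U$,
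$$E_t-E_{t+1}\ge c\,d_t^2,\qquad c\,d_t\le\|\nabla_{\mathbf M}J(\mathbf M^{(t)},\boldsymbol\Pi^{(t)})\|\le C\,d_t.\tag{13}$$

If $\boldsymbol\Pi$ is optimal at $\mathbf M^\star$, then $\mathbf M^\star$ locally minimizes $J(\cdot,\boldsymbol\Pi)$. The gradient in (13) therefore tends to zero as $\mathbf M^{(t)}\to\mathbf M^\star$. Hence one step from a sufficiently small open ball $U'$ about $\mathbf M^\star$ lands in $U$.

For small $\varrho$, we have $\mathbf M^{(0)}\in U'$ and $F(\mathbf M^{(0)})<\min_{U\setminus U'}F$. By monotonicity, all iterates stay in $U'$.

*Step 2: A gradient inequality.* We use the following theorem of D'Acunto and Kurdyka [15]. Let $f$ be a real polynomial of degree $D\ge2$ in $k$ variables, with a critical point $z_0$. Then, near $z_0$,
$$\|\nabla f\|\ge c\,|f-f(z_0)|^{1-1/q_0},\qquad q_0=D(3D-3)^{k-1}.$$

Fix a support pattern with at most $d+2$ entries per point. Substitute $\pi_{kn}=u_{kn}^2$ on the pattern, and $\pi_{kn}=0$ elsewhere, in
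$$f=J+\sum_n\nu_n\Big(1-\sum_k\pi_{kn}\Big).$$
This polynomial has degree 6 and at most $dK+(d+3)N$ variables, so $q_0\le q$. At an optimal assignment with its Lagrange multipliers $\nu$, we have $f=F(\mathbf M)$ and $\nabla f=(\nabla_{\mathbf M}J,0,0)$.

Along any sequence $\mathbf M\to\mathbf M^\star$, a subsequence has a fixed pattern and converges to a critical point of $f$ with value $F^\star$. Consequently, if $U$ was chosen small enough,
$$\|\nabla_{\mathbf M}J\|\ge c\,(F-F^\star)^{1-1/q}$$
throughout $U$, for all such assignments. By (13), $d_t\ge cE_t^{1-1/q}$.

*Step 3: The upper bound.* If $E_t=0$, the iteration has stopped at $\mathbf M^\star$. Otherwise $E_t-E_{t+1}\ge cE_t^2$, which gives $E_T\le C/T$. By concavity,
$$E_t^{1/q}-E_{t+1}^{1/q}\ge q^{-1}E_t^{1/q-1}(E_t-E_{t+1})\ge c\,d_t.$$
Thus $\sum_{t\ge T}d_t\le CT^{-1/q}$. The iterates converge to a point of $U$ with value $F^\star$, which must be $\mathbf M^\star$. This proves (b).

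*Step 4: The example.* Apply the construction of Appendix B, without cap vectors, to the equations
$$x_i^2=x_{i+1},\qquad0\le i<n.$$
Add the final constraint $\langle A_{x_n},\mathbf e_1\rangle=0$. Listing the constraints in order of $i$ gives $m=O(n)$ and width $O(1)$. Theorem III.6(a) yields a dataset with $K,N=O_\gamma(n)$.

For small $a$, set $x_i=a^{2^i}$ and normalize $A(x_i),B(x_i),C(x_i)$. Each bracket contains an $A$-vector and a $C$-vector, which are linearly independent. Take their normalized cross product as its auxiliary vector. This defines a smooth curve $\omega(a)$ satisfying all constraints except the last, which is violated by $O(|a|^p)$, where $p=2^n$.

Put $\mathbf M_a=\mathbf M(\omega(a))$ and $\mathbf M^\star=\mathbf M_0$. Then $\mathbf M^\star$ is a global minimizer. At any nearby global minimizer, the vectors $A_{x_i}$ have positive third coordinates, so they encode a real solution with $x_n=0$. All $x_i$ then vanish, and every vector is determined up to sign. Hence $\mathbf M^\star$ is isolated.

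By Step 1 of Appendix E, at $\mathbf M^\star$ each anchor is assigned to its own centroid, and each probe has unique positive weights on its two endpoints. By the proof of Lemma II.2(ii), no other centroid is nearest to the corresponding $x^\star$. This gives the stated properties of the assignment.

*Step 5: The lower bound.* Only the last triangle contributes to $\mathcal E(\mathbf M_a)$, and $A_{x_0}$ has nonzero derivative at $a=0$. By Lemma III.5, for small $a>0$,
$$F(\mathbf M_a)-F^\star\le Ca^{2p},\qquad\|\mathbf M_a-\mathbf M^\star\|\ge c_1a.$$
Start DRKM at $\mathbf M_a$. By (13) and the Cauchy–Schwarz inequality,
$$\|\mathbf M^{(T)}-\mathbf M_a\|\le\Big(T\sum_{t<T}d_t^2\Big)^{1/2}\le C\sqrt T\,a^p.$$
Take $a=c_2T^{-1/(2p-2)}$, with $c_2$ so small that $\|\mathbf M_a-\mathbf M^\star\|\le\varrho$ and $C\sqrt T\,a^p\le c_1a/2$. Then $\|\mathbf M^{(T)}-\mathbf M^\star\|\ge c_1a/2$, which proves (a). ∎

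## References

[1] V. Malik, T. Kargin, and B. Hassibi, "Distributionally robust K-means clustering," arXiv:2604.11118, 2026.

[2] S. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[3] M. Mahajan, P. Nimbhorkar, and K. Varadarajan, "The planar k-means problem is NP-hard," *Theoret. Comput. Sci.*, vol. 442, 2012.

[4] A. Vattani, "k-means requires exponentially many iterations even in the plane," *Discrete Comput. Geom.*, vol. 45, 2011.

[5] R. Gao and A. Kleywegt, "Distributionally robust stochastic optimization with Wasserstein distance," *Math. Oper. Res.*, vol. 48, 2023.

[6] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

[7] J. Blömer, S. Brauer, and K. Bujna, "Complexity and approximation of the fuzzy K-means problem," arXiv:1512.05947, 2015.

[8] A. Majumdar, "How hard is continuous clustering? Lower bounds from the existential theory of the reals," arXiv:2604.26972, 2026.

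[9] N. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[10] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," in *Proc. STOC*, 2018; arXiv:1704.06969.

[11] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068, 2016.

[12] C. Herrmann, J. Sokoli, and M. Ziegler, "Satisfiability of cross product terms is complete for real nondeterministic polytime Blum-Shub-Smale machines," arXiv:1309.1270, 2013.

[13] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, 1996.

[14] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[15] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Ann. Polon. Math.*, vol. 87, 2005.

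[16] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[17] J. Canny, "Some algebraic and geometric computations in PSPACE," in *Proc. STOC*, 1988.
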